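# MINIMAX WIDTH EXPONENTS FOR MULTI-STAGE VALUE-AT-RISK CONFIDENCE INTERVALS WITH COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening procedures for Value-at-Risk (VaR) run in a few stages and share random numbers across scenarios. We determine, up to logarithmic factors, the shortest confidence interval that a black-box procedure with $R$ stages and $\Gamma$ evaluations can guarantee. We assume that the inner noise has a known exponential moment bound, that its Kolmogorov $M$-widths are $O(M^{-\beta})$, and that the loss distribution function grows linearly at VaR. With $\lambda=\max(1/2-\beta,0)$, the minimax width is $\Gamma^{-\rho}$, where
$$\rho=\frac{3-2\lambda-\lambda^{R-1}}{2(3-2\lambda-\lambda^{R})}.$$
One stage gives $\rho=1/3$ for every $\beta$. Two stages give $\rho=3/(7-2\beta)$ for $\beta\le1/2$, and reach the Monte Carlo exponent $1/2$ exactly when $\beta\ge1/2$. If $\beta<1/2$, no fixed number of stages reaches it. Our procedure needs neither $\beta$ nor the noise covariance. Its coverage holds at every budget under the moment bound alone.

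## 1 INTRODUCTION

The future loss of a portfolio is often a conditional expectation that must itself be simulated. Estimating its VaR then calls for nested simulation, with scenarios at the outer level and payoffs at the inner level. Large simulations run in parallel, and every decision about where to sample next forces the processors to synchronize. The number of sampling stages is therefore a resource, alongside the budget $\Gamma$.

For point estimation, Gordy and Juneja (2010) obtained error of order $\Gamma^{-1/3}$ with equal inner sample sizes. Broadie et al. (2011) improved this for loss probabilities by sequential allocation. Adaptive multilevel methods reach error $\varepsilon$ at cost $O(\varepsilon^{-2}|\log\varepsilon|^2)$ for a loss probability (Giles and Haji-Ali 2019) and $O(\varepsilon^{-2}|\log\varepsilon|^{5/2})$ for VaR (Crépey et al. 2024). In these adaptive methods, the number of successive decisions grows as $\varepsilon\to0$. Wang et al. (2022) and Nguyen (2027) compare nonadaptive and fully sequential sampling of conditionally independent observations, for quantiles and for convex functionals, respectively.

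Another line of work gains speed from access to the model. It uses smoothness in the scenario (Hong et al. 2017; Wang et al. 2024), likelihood ratios (Feng and Song 2025), or preintegration (Xu and Wang 2026). We treat the simulator as a black box that can only be rerun on a chosen seed.

For interval estimation, Lan et al. (2010) combined screening with common random numbers (CRN) for expected shortfall, and Zhang et al. (2022) derived intervals from a central limit theorem. Our starting point is Zhu et al. (2025). They construct a confidence interval (CI) for VaR in two stages, screening with CRN and then resampling the survivors, and prove asymptotic coverage under normality. They leave the choice of sample sizes open. Their experiments use about $\Gamma^{2/3}$ scenarios, for which the outer error alone has order $\Gamma^{-1/3}$.

This raises a question: how short can a CI be with two stages, or with $R$ stages, and how much do CRN contribute? Theorems 1 and 2 answer it up to logarithmic factors, under the three assumptions listed in the abstract. On the classes considered, $\Gamma^{-1/3}$ is the rate of a single stage. Two stages cannot beat $\Gamma^{-3/7}$ without CRN, whereas with CRN they attain $\Gamma^{-3/(7-2\beta)}$ for $\beta\le 1/2$. To our knowledge, these are the first matching bounds for nested VaR that account for both CRN and a limit on the number of stages.

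There are three difficulties. First, the first stage must be designed before anything is known about the covariance, so it cannot favor the scenarios that would make good control variates. Second, VaR must be located during the same stages that use it for screening. Third, a lower bound must defeat a procedure that learns the covariance and exploits it. Our hard instance does so with a separate layer of shared noise for each stage.

Several tools are borrowed. Greedily selected control variates are due to Boyaval and Lelièvre (2010), and their multilevel use follows the idea of Heinrich and Sindambiwe (1999). Lemma 2 adapts the greedy analysis of Binev et al. (2011) and DeVore et al. (2013). Proposition 2 uses an exchangeability argument of the kind in Gärtner and Welzl (2001). Halving the scenario set as accuracy doubles is the allocation of Giles and Haji-Ali (2019). Changing measure one stage at a time is a technique from batched bandits (Agarwal et al. 2017; Gao et al. 2019).

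Section 2 describes the procedure and Section 3 analyzes it. Section 4 proves the lower bound, Section 5 gives examples, and Section 6 concludes.

## 2 A MULTI-STAGE PROCEDURE FOR VAR CONFIDENCE INTERVALS

A simulator returns a loss $X(z,\omega)$ from a scenario $z$ and a seed $\omega$. Define
$$V(z)=\mathbb E X(z,\omega),\qquad \xi(z)=X(z,\cdot)-V(z).$$
Let $F$ be the distribution function of $V(Z)$. For fixed $p\in(0,1)$, the target is
$$q=\mathrm{VaR}_{1-p}=\inf\{x:F(x)\ge1-p\}.$$

Scenarios $Z_1,Z_2,\dots$ and seeds $\omega_1,\omega_2,\dots$ form independent i.i.d. sequences, and we write $V_i=V(Z_i)$. Seeds are observed only through outputs. One *evaluation* returns $X(Z_i,\omega_k)$. A *stage* is a list of pairs $(i,k)$ that is fixed before any of its outputs are seen. It may depend on earlier outputs and on private randomness. An $R$-stage procedure uses at most $R$ stages and at most $\Gamma\ge1$ evaluations in total.

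The procedure takes as input $R$, $\Gamma$, an error level $\alpha\in(0,1)$, and a tuning parameter $\lambda\in[0,1/2]$. In Sections 2 and 3, $\beta$ denotes $1/2-\lambda$. With $0^0=1$, put
$$\theta=\frac{2(1-\lambda)\lambda^{R-1}}{3-2\lambda-\lambda^{R-1}},\qquad \nu_r=\frac{\lambda^{r-2}-\lambda^{R-1}}{3-2\lambda-\lambda^{R-1}}\quad(2\le r\le R+1).$$
Direct substitution gives $\rho=1/(2+\theta)$, $\ 1/2\ge\nu_2\ge\dots\ge\nu_{R+1}=0$, and
$$(3-2\lambda)\nu_2=1-\theta,\qquad 2\lambda\nu_r-2\nu_{r+1}=\theta\quad(2\le r\le R).\tag{1}$$

For a batch of $n=2^\ell$ scenarios, set $n_r=n^{\nu_r}$ and $w_r=n_{r+1}/n$. We write $w_r(\ell)$ when $\ell$ matters. Roughly $n_r$ scenarios will enter stage $r\ge2$, and stage $r$ will estimate losses to accuracy $w_r$. By (1),
$$n_2^{2\lambda}/w_1^3=n^{2+\theta},\qquad n_r^{2\lambda}/w_r^2=n^{2+\theta}\quad(2\le r\le R).\tag{2}$$

Let $\Lambda=\log(100R^2\Gamma^3/\alpha)$. Let $L\ge0$ be the largest integer with $\Lambda^{11}2^{(2+\theta)L}\le\Gamma$, and put $N=4^L$. If no such $L$ exists, return $\mathbb R$.

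The procedure runs $R$ *tracks* in parallel, each with its own scenarios and seeds. Track $t$ works during stages $1,\dots,t$ and produces an interval $I_t$. Set $I_0=\mathbb R$. Track $t$ proceeds as follows.

1. **Outer Scenario Generation.** Generate $N$ scenarios, with index set $S_0$. For $\ell<L$, let $S_{\ell+1}$ be a uniformly random half of $S_\ell$. Split each $S_\ell$, in index order, into $4^{L-\ell}$ batches of size $n=2^\ell$. Steps 2–5 treat each batch separately, with its own seeds.

2. **Pilot Sampling, in Stage 1.** Put $s=2\lceil n_2\rceil$, $\tau=n_2^{-\beta}$, and $m=\lceil108\Lambda^3s^2/\tau^2\rceil$. Evaluate the batch on $m$ pairs of seeds. Let $\Delta_k\in\mathbb R^n$ be the difference between the two output vectors of pair $k$, and define
$$\hat H=\tau^2I+\frac1{2m}\sum_{k=1}^m\Delta_k\Delta_k^\top\mathbf 1\{\|\Delta_k\|_\infty\le2\Lambda\}.$$
Norms and projections in $\mathbb R^n$ refer to $\|u\|^2=u^\top\hat Hu$. Identify scenario $i$ with the coordinate vector $e_i$. The *greedy order* of a set repeatedly picks the member farthest from the span of the earlier picks. Ties are broken by fixed i.i.d. uniform labels.

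3. **Estimation Rule.** Each stage specifies sets $A_0\subset\dots\subset A_J$, anchor sets $G_j\subset A_j$ for $j<J$, and sample sizes $N_j$. Let $\bar X_j$ be the output vector on $A_j$, averaged over $N_j$ fresh common seeds.

   For $i\in A_J$, let $c_j$ be the projection of $e_i$ onto the span of $G_j$ for $0\le j<J$. Put $c_{-1}=0$, $c_J=e_i$, and $u_j=c_j-c_{j-1}$. One replicate of the estimate of $V_i$ is $\sum_{j=0}^Ju_j^\top\bar X_j$. Run $\lceil8\Lambda\rceil$ independent replicates in the same stage, and assign to $i$ the closed interval
$$\text{median}\ \pm\sqrt{8v_i},\qquad v_i=\sum_{j=0}^J\|u_j\|^2/N_j.$$

4. **First-Stage Sampling.** Take $J=\ell$. Let $A_j$ be the first $2^j$ scenarios of the batch, and let $N_j=\lceil\Lambda^2n^{2+\theta}2^{-j}\rceil$. After the stage, take $G_j$ to be the first $\lceil w_12^j\rceil$ greedy picks from $A_j$. The evaluations do not depend on $G_j$.

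5. **Screening and Later Stages.** Before stage $r=2,\dots,t$, permanently drop every scenario whose latest interval misses $I_{r-1}$. Let $S$ be the set of survivors. Take $J=\lceil\log_2n_r\rceil$ and $A_J=S$. For $j<J$, let $A_j=G_j$ be the first $2^j$ greedy picks from $S$, or all of $S$ if it is smaller. Use $N_j=\lceil\Lambda^22^{-2\beta j}/w_r^2\rceil$.

6. **Constructing the Interval.** Let $\mathcal J_{\ell,i}$ be the last interval assigned to $i$ as a member of $S_\ell$. Starting from $U_{-1}(x)=S_0$, define
$$U_\ell(x)=\{i\in U_{\ell-1}(x)\cap S_\ell:x\in\mathcal J_{\ell,i}\},$$
$$B_\ell(x)=\#\{i\in U_{\ell-1}(x)\cap S_\ell:\mathcal J_{\ell,i}\subset(-\infty,x)\}.$$
Compute $\hat F(x)=N^{-1}\sum_{\ell=0}^L2^\ell B_\ell(x)$ and
$$D(x)=\sqrt{\frac{\Lambda}{2N}}+\frac1N\sum_{\ell<L}2^\ell\sqrt{2\Lambda|U_\ell(x)|}+\frac{2^L|U_L(x)|}{N}.$$
With $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, set
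$$I_t=I_{t-1}\cap\Big[\sup\{x:\hat F(x)+D(x)<1-p\},\ \inf\{x:\hat F(x)-D(x)\ge1-p\}\Big].$$

The output is $I_R$. If a stage would exceed the budget, the procedure stops and returns $\mathbb R$.

Step 3 replaces pairwise comparison by regression on a few anchors. Noise that many scenarios share is averaged out on small sets with many seeds, and only the residual is sampled everywhere. Step 6 counts the scenarios whose side of $x$ is certified, and uses the next subsample to account for the undecided ones. Separate tracks keep the screening intervals independent of this subsampling.

## 3 THEORETICAL GUARANTEES

We use the following assumptions.

**Assumption 1** For every $z$, $\mathbb E\exp|\xi(z)|\le2$.

**Assumption 2** There are constants $0<a\le b$ such that, for every $h>0$, both $F(q+h)-(1-p)$ and $(1-p)-F(q-h)$ lie in $[a\min(h,1),\,bh]$.

**Assumption 3** There is a constant $\kappa\ge1$ such that, for every integer $M\ge1$, some subspace of $L^2$ of dimension at most $M$ lies within distance $\kappa M^{-\beta}$ of every $\xi(z)$.

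Assumption 1 fixes the unit of loss and implies $\mathbb E\xi(z)^2\le2$. After rescaling, it covers bounded payoffs and normal payoffs with bounded variance. Assumption 2 holds if $F$ has a positive continuous density near $q$. Assumption 3 bounds the Kolmogorov widths of the noise, and so measures how much of it CRN can cancel. For $\beta=0$ and $\kappa\ge\sqrt2$, it adds no restriction.

Below, $C$ denotes constants that depend only on $R,\alpha,a,b,\kappa$, and "large $\Gamma$" depends only on the same quantities. We analyze the procedure without its budget stop until the end of the proof of Theorem 1. Note that $n\le N\le\Gamma$ and $L+1\le\Lambda$.

**Lemma 1.** *Suppose Assumption 1 holds. Condition on the scenarios of a batch, let $\Sigma$ be their noise covariance matrix, and put $H=\Sigma+\tau^2I$. With probability at least $1-2e^{-\Lambda}$,*
$$\tfrac12u^\top Hu\le\|u\|^2\le2u^\top Hu\quad\text{for all $u$ with at most $s$ nonzero entries.}\tag{3}$$

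*Proof.* Let $H'=\mathbb E\hat H$. We have $\mathbb E\Delta_k\Delta_k^\top=2\Sigma$ and $\mathbb E e^{\|\Delta_k\|_\infty}\le4n$. Since $x^2e^{-x}$ decreases for $x\ge2$, the positive semidefinite matrix $H-H'$ has trace at most
$$\tfrac n2(2\Lambda)^2e^{-2\Lambda}\cdot4n\le\frac1{4n}\le\frac{\tau^2}4.$$
Hence $\frac34H\preceq H'\preceq H$.

We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. Suppose $m$ i.i.d. symmetric $k\times k$ matrices have mean $I$ and eigenvalues in $[0,K]$. Then their average has an eigenvalue outside $[2/3,2]$ with probability at most $2ke^{-m/(18K)}$.

Fix $k=\min(s,n)$ coordinates. On them, $\hat H$ is an average of $m$ i.i.d. matrices with mean $H'\succeq\tau^2I$. After conjugation by the inverse square root of this mean, their eigenvalues are at most $1+2s\Lambda^2/\tau^2\le3s\Lambda^2/\tau^2$. A union bound over coordinate sets gives failure probability at most $2k\binom nke^{-2s\Lambda}\le2e^{-\Lambda}$. Outside this event, (3) holds. □

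The pilot is only required to be accurate for sparse combinations. Each $u_j$ in Step 3 has at most $s$ nonzero entries, so this is enough.

**Proposition 1.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-\alpha/(3\Gamma)$ on which:*

- *(3) holds in every batch;*
- *every scenario interval contains its $V_i$;*
- *$|\hat F(x)-F(x)|\le D(x)$ for every $x$ in every track.*

*On $\mathcal E$, every $I_t$ contains $q$.*

*Proof.* Condition on the scenarios, the pilot, and all earlier stages. A replicate in Step 3 is unbiased because $\sum_ju_j=e_i$. Under (3), its variance is at most $2v_i$. By Chebyshev's inequality, it misses $V_i$ by more than $\sqrt{8v_i}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\Lambda}$.

Fix a track, and define
$$m_\ell=\#\{i\in U_\ell(x):V_i\le x\},\qquad m'_\ell=\#\{i\in U_{\ell-1}(x)\cap S_\ell:V_i\le x\}.$$
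If all scenario intervals are correct, then $m_\ell'=B_\ell(x)+m_\ell$. Therefore
$$m_0'=N\hat F(x)+\sum_{\ell<L}2^\ell(m_\ell-2m'_{\ell+1})+2^Lm_L.\tag{4}$$

Condition on the earlier tracks, on this track's scenarios, and on all its sets and data at levels up to $\ell$. The set $S_{\ell+1}$ is still a uniformly random half of $S_\ell$. Thus $m'_{\ell+1}$ is distributed as the number of successes in $m_\ell$ draws without replacement from a population that is half successes. By Hoeffding (1963),
$$|m_\ell-2m_{\ell+1}'|\le\sqrt{2\Lambda m_\ell}$$
except with probability $2e^{-\Lambda}$. As $x$ varies, the set counted by $m_\ell$ changes only at interval endpoints and at the $V_i$. There are at most $5N$ such points, so at most $10N+1$ sets occur.

Finally, $m_0'/N$ is the empirical distribution function of $N$ i.i.d. losses. Its uniform distance from $F$ exceeds $\sqrt{\Lambda/(2N)}$ with probability at most $2e^{-\Lambda}$ (Massart 1990). Substituting these bounds into (4) gives the band.

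Each track involves at most $2N+2RN+L(10N+1)+1\le16RN^2$ failure events, each of probability at most $2e^{-\Lambda}$. The total over tracks is at most $\alpha/(3\Gamma)$. The last claim follows because $F(x)<1-p$ exactly when $x<q$. □

Coverage therefore requires nothing of $F$ or of the covariance. The remaining assumptions control the width.

**Lemma 2.** *Suppose Assumptions 1 and 3 and inequality (3) hold. For any subset $A$ of the batch and $1\le M\le\lceil n_2\rceil$, every member of $A$ is within distance $CM^{-\beta}$ of the span of the first $M$ greedy picks from $A$.*

*Proof.* Let $g_k$ be the largest distance after $k$ picks. This sequence is nonincreasing, and $g_0^2\le6$ by (3).

Suppose $4M\le\lceil n_2\rceil$ and $g_{4M}>0$. Project picks $2M+1,\dots,4M$ orthogonally to the first $2M$ picks, and let $Q$ be the Gram matrix of the results. Gram–Schmidt gives $\det Q\ge g_{4M}^{4M}$, and $\operatorname{tr}Q\le2Mg_{2M}^2$.

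By (3), $Q$ is bounded above by twice the corresponding submatrix of $\Sigma+\tau^2I$. By Assumption 3, the $M$ smallest eigenvalues of that submatrix of $\Sigma$ sum to at most $2M\kappa^2M^{-2\beta}$. Also $\tau\le M^{-\beta}$. So the $M$ smallest eigenvalues of $Q$ sum to at most $CM^{1-2\beta}$.

Applying the arithmetic–geometric mean inequality to each half of the spectrum gives
$$g_{4M}^{4M}\le(2g_{2M}^2)^M(CM^{-2\beta})^M.$$
Thus $g_{4M}^2\le C'g_{2M}M^{-\beta}$ for a constant $C'$. Since $2^{3\beta}\le3$, induction gives $g_{2^j}\le\max(4,3C')2^{-j\beta}$ whenever $2^j\le\lceil n_2\rceil$. Monotonicity handles the other values of $M$. □

**Proposition 2.** *Suppose Assumptions 1 and 3 hold and $\Gamma$ is large. Each batch has a random set of exceptional scenarios, of expected size at most $2\ell n_2$, such that under (3):*

- *every nonexceptional first-stage interval has half-width at most $w_1$;*
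- *every interval produced in stage $r\ge2$ has half-width at most $w_r$.*

*Stage 1 costs at most $C\Lambda^4n^{2+\theta}$. Stage $r\ge2$, with survivor set $S$, costs at most $C\Lambda^4(1+|S|/n_r)n^{2+\theta}$.*

*Proof.* For a scenario $i$, write $d_j=\|e_i-c_j\|$. Then $\|u_j\|\le d_j+d_{j-1}$, $d_J=0$, and $d_j\le\|e_i\|\le\sqrt6$.

Consider stage 1, and put $M_j=\lceil w_12^j\rceil$. Call $i$ *exceptional* if, for some $j<\ell$ with $w_12^j\ge1$ and $i\notin A_j$, it is among the first $M_j$ greedy picks from $A_j\cup\{i\}$. The scenarios, their pilot data, and their labels are exchangeable. For each $j$, this event therefore has probability $M_j/(2^j+1)\le2w_1$. The expected number of exceptional scenarios is at most $2\ell w_1n=2\ell n_2$.

If $i$ is not exceptional and $w_12^j\ge1$, the first $M_j$ picks from $A_j\cup\{i\}$ are exactly $G_j$. Lemma 2, together with $d_j\le\sqrt6$ for smaller $j$, gives $\|u_j\|\le C\max(1,w_12^j)^{-\beta}$ for all $j$. Consequently $2^j\|u_j\|^2\le Cn_2^{2\lambda}/w_1$. By (2),
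$$v_i\le\frac{C(\ell+1)n_2^{2\lambda}}{\Lambda^2w_1n^{2+\theta}}\le\frac{Cw_1^2}{\Lambda}.$$

In stage $r\ge2$, Lemma 2 applies directly to $S$ and gives $\|u_j\|\le C2^{-j\beta}$. Hence $v_i\le Cw_r^2/\Lambda$. The half-width bounds follow for large $\Gamma$.

The pilot costs $2mn\le C\Lambda^3n_2^{2+2\beta}n=C\Lambda^3n^{2-\theta}$, by (1). A first-stage replicate costs at most $(\ell+1)(n+\Lambda^2n^{2+\theta})$.

In stage $r\ge2$, we have $2^j<n_r\le2^J$ for $j<J$. By (2), each such $j$ costs at most $n+\Lambda^2n^{2+\theta}$ per replicate, and $j=J$ costs at most $n+\Lambda^2(|S|/n_r)n^{2+\theta}$. Summing over $j$ and over replicates proves the cost bounds. □

The two identities in (2) reflect different situations. Later stages sample their anchors directly. The first stage samples arbitrary scenarios, of which only a fraction $w_1$ serve as anchors, and so it pays an extra factor $1/w_1$.

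**Theorem 1** *The procedure uses at most $R$ stages and $\Gamma$ evaluations. Under Assumption 1, its output contains $q$ with probability at least $1-\alpha$. Under Assumptions 1–3 and for large $\Gamma$, with probability at least $1-\alpha$ its output contains $q$ and has width at most*
$$C(\log\Gamma)^{19/2}\,\Gamma^{-\rho}.$$

*Proof.* The stage and budget limits hold by construction, and coverage follows from Proposition 1. For the width, let $T=C_1\Lambda^4$, where $C_1$ is a large constant chosen below. We show that
$$I_t\subset[q-Tw_t(L),\ q+Tw_t(L)]\quad\text{for every }t,\tag{5}$$
and that the budget is not exceeded. Since $w_t(L)\le2^{-L/2}$, we have $Tw_t(L)\le1$ for large $\Gamma$.

*Counting scenarios.* Fix track $t$ and write $w=w_t(L)$. By Assumption 2, $\mathbb P(|V(Z)-q|\le h)\le2bh$. The range $[q+Tw/2,q+Tw]$ contains at least $T/20$ disjoint closed intervals of length $4w$. One of them has probability at most $40bw$. Let $x_+$ be its center, and choose $x_-$ in the same way on the left of $q$. Both points are deterministic.

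Define two kinds of sets:

- $Q_{r,\ell}$ consists of the $i\in S_\ell$ with $|V_i-q|\le(T+2)w_r(\ell)$, together with the exceptional scenarios at level $\ell$ if $r=1$.
- $Q^\pm$ consists of the $i\in S_L$ with $|V_i-x_\pm|\le2w$, together with the exceptional scenarios at level $L$ if $t=1$.

Their expected sizes are at most $CT|S_\ell|w_r(\ell)$ and $C\Lambda|S_L|w$. There are at most $C\Lambda$ such sets over all tracks. By Markov's inequality, with probability at least $1-\alpha/2$ all of them satisfy
$$|Q_{r,\ell}|\le C\Lambda T|S_\ell|w_r(\ell),\qquad|Q^\pm|\le C\Lambda^2|S_L|w.\tag{6}$$
Here $C$ does not depend on $C_1\ge1$. We work on the intersection of this event with $\mathcal E$.

*Width.* Let $x$ be $x_+$ or $x_-$. If $x\notin I_{t-1}$, the corresponding side of (5) already holds, because $I_{t-1}$ is an interval containing $q$.

Otherwise, a scenario in $U_\ell(x)$ was never dropped, since the $I_r$ are nested. By Proposition 2, it satisfies $|V_i-x|\le2w_t(\ell)$, unless $t=1$ and it is exceptional. As $w\le w_t(\ell)$, we get $U_\ell(x)\subset Q_{t,\ell}$ and $U_L(x)\subset Q^\pm$.

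Now $|S_\ell|=4^L2^{-\ell}$, and $2^{-L}\sqrt{2^\ell w_t(\ell)}\le2^{-L}2^{L\nu_{t+1}}=w$. Substituting (6) into the definition of $D$ gives
$$D(x)\le Cw\big(\sqrt\Lambda+\Lambda^2\sqrt T+\Lambda^2\big)<aTw/4$$
when $C_1$ is large enough. Assumption 2 gives $F(x_+)\ge1-p+aTw/2$ and $F(x_-)\le1-p-aTw/2$. The band then yields $\hat F(x)-D(x)\ge1-p$ if $x=x_+$, and $\hat F(x)+D(x)<1-p$ if $x=x_-$. This proves (5).

*Cost.* By (5) and Proposition 2, the scenarios entering stage $r\ge2$ at level $\ell$ belong to $Q_{r-1,\ell}$. By (6), they number at most $C\Lambda^54^{L-\ell}n_r$. Proposition 2 bounds the total cost by
$$C\Lambda^9\sum_{\ell=0}^L4^{L-\ell}2^{(2+\theta)\ell}\le C\Lambda^{10}2^{(2+\theta)L}\le\Gamma$$
for large $\Gamma$. The budget stop is therefore not triggered.

Finally, $w_R(L)=2^{-L}\le2(\Lambda^{11}/\Gamma)^\rho$ and $\rho\le1/2$. The bound follows from (5). □

Because coverage does not rely on Assumption 3, the tuning parameter can be removed.

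**Corollary 1.** *There is an $R$-stage procedure, depending only on $R,\Gamma,\alpha,p$, that has coverage at least $1-\alpha$ under Assumption 1 and the following property. Suppose Assumptions 1–3 hold with any exponent $\beta^*\ge0$, and evaluate $\rho$ at $\lambda^*=\max(1/2-\beta^*,0)$. For large $\Gamma$, its width is at most $C(\log\Gamma)^{10}\Gamma^{-\rho}$ with probability at least $1-\alpha$.*

*Proof.* Let $k=1+\lceil\log\Gamma\rceil$ and $\Gamma'=\lfloor\Gamma/(k+1)\rfloor$. Return $\mathbb R$ if $\Gamma'<k+1$. Otherwise run the procedure in parallel for $\lambda=j/(2k)$, $j=0,\dots,k$, each with budget $\Gamma'$, and intersect the outputs. By Proposition 1, coverage fails with probability at most $(k+1)\alpha/(3\Gamma')\le\alpha$.

Some grid value lies in $[\lambda^*,\lambda^*+1/(2k)]$, and Theorem 1 applies to it. The function $\rho$ is Lipschitz in $\lambda$ on $[0,1/2]$, so rounding costs a constant factor. Dividing the budget costs at most $C\sqrt{\log\Gamma}$. □

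## 4 A MATCHING LOWER BOUND

In this section, $\beta\ge0$ is the exponent in Assumption 3 and $\lambda=\max(1/2-\beta,0)$. Call a simulator *admissible* if it satisfies Assumptions 1–3.

**Theorem 2** *Fix $R\ge1$, $\beta\ge0$, $\alpha\le1/6$, $0<a\le\min(p,1-p)/2$, $b\ge2$, and $\kappa\ge1$. There is $c>0$, depending only on $R$, such that the following holds for all sufficiently large $\Gamma$. If an $R$-stage procedure has coverage at least $1-\alpha$ for every admissible simulator, then for some admissible simulator its width is at least $c\Gamma^{-\rho}$ with probability at least $1/2$.*

*This remains true if the noise is jointly normal, $Z$ is uniform on $[0,1)$, and the procedure may choose its scenario points freely.*

*Proof.* It suffices to construct two random simulators with the following properties:

- With probability at least $0.98$, the first is admissible and has $q=q_+$.
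- With probability at least $0.98$, the second is admissible and has $q=q_-$.
- The two laws of the procedure's output are within $0.1$ in total variation.

Indeed, with probability at least $1-2\alpha-0.14>1/2$, the second simulator is then admissible and its output contains both $q_+$ and $q_-$.

By Pinsker's inequality, shifting the mean of $k$ independent normal variables of variance $\sigma^2$ by $h$ changes their law by at most $|h|\sqrt k/(2\sigma)$ in total variation. Also, centered normal noise of standard deviation at most $1/2$ satisfies Assumption 1.

If $\theta=0$, take $X(z,\omega)=z\pm\varepsilon+W(\omega)/2$, where $W$ is standard normal and $\varepsilon=1/(20\sqrt\Gamma)$. Both simulators are admissible, and at most $\Gamma$ seeds are used. This settles that case. From now on $\theta>0$, so either $R=1$, or $\beta<1/2$ and the $\nu_r$ are strictly decreasing.

*The noise.* Define $\varepsilon$ by $\Gamma=c_0\varepsilon^{-2-\theta}$, where $c_0\le1$ is a small constant depending on $R$. In this proof, let $n_r$ be the largest power of two not exceeding $\varepsilon^{-\nu_r}$. Thus $n_{R+1}=1$. Put
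$$w_r=\varepsilon n_{r+1}\ \ (1\le r\le R),\qquad w_{R+1}=-\varepsilon,\qquad\mu=\varepsilon/(400R^2).$$

View $[0,1)$ as a circle. Starting at a uniformly random point $Y$, place $n_2$ consecutive arcs of length $\mu$, which we call *items*. On the rest of the circle there is no noise, and $V$ increases with unit slope from $-(1-p)+\mu/2$.

For $r=2,\dots,R+1$, fix a partition of the items into $n_r$ equal groups, called *$r$-cells*. The 2-cells are single items, and we also call them 1-cells. For $r\ge2$, each $r$-cell carries an independent centered normal variable, a function of the seed, with standard deviation
$$\sigma_r=n_r^{-\beta}/(2R).$$
The noise on an item is the sum of the $R$ variables of the cells containing it.

Its variance is at most $1/4$, so Assumption 1 holds. For Assumption 3, take the span of the variables at all levels with $n_r\le M/R$. Its dimension is at most $M$. If $R=1$, no noise remains. Otherwise the remaining variance is at most $R(2R)^{-2}(M/R)^{-2\beta}\le M^{-2\beta}$.

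*The means.* Each item has a *depth* in $\{2,\dots,R+2\}$. All items start with mean $w_1$. For each $r=1,\dots,R$, every item of depth at least $r+2$ lowers the mean of all items in its $r$-cell by $w_r-w_{r+1}$. Ignoring shifts caused by other items, an item of depth $d$ therefore has mean $w_{d-1}$.

For $R\ge2$, consider the prior under which depths are independent, depth $r$ has probability $n_r/n_2$ for $3\le r\le R$, and depth 2 has the remaining probability. The latter is at least $1/2$ for large $\Gamma$. Let $P_{i,d}$ be the law in which item $i$ is assigned depth $d$ and the other items follow this prior. For $R=1$ there are no other items.

Our two random simulators choose $i$ uniformly and use $P_{i,R+1}$ and $P_{i,R+2}$, respectively.

*Admissibility.* Consider the following two conditions.

(i) For $2\le r\le R$, at most $100Rn_r$ items have depth $r$.

(ii) For $3\le r\le R$, no $r$-cell contains two items of depth greater than $r$.

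Condition (i) fails with probability at most $0.01$, by Markov's inequality. For (ii), the expected number of items other than $i$ with depth greater than $r$ in a given $r$-cell is at most $y=Rn_{r+1}/n_r$. The failure probability at level $r$ is at most $n_ry^2+y$. This tends to zero because (1) gives $2\nu_{r+1}<\nu_r$. Both conditions thus hold with probability at least $0.98$ for large $\Gamma$.

Under (ii), an item of depth $d$ receives shifts from other items only at levels $r\ge d$, and at most one at each level. Hence item $i$ has mean $\varepsilon$ under $P_{i,R+1}$ and $-\varepsilon$ under $P_{i,R+2}$. Since $w_r/w_{r-1}\to0$ for $2\le r\le R$, every other item of depth $d$ has mean at least
$$w_{d-1}-2\sum_{r=d}^Rw_r\ge\varepsilon n_d/2.$$
The noiseless part has density one and mass $1-p-\mu/2$ below zero. It follows that $q_\pm=\pm\mu/2$.

The noiseless part also gives the lower inequalities in Assumption 2, because $n_2\mu\to0$. For the upper inequalities, items of depth $d\le R$ are at distance at least $\varepsilon n_d/4$ from $q$, and item $i$ is at distance at least $\varepsilon/4$. By (i), the items within $h$ of $q$ have total mass at most $R\cdot100R\cdot4h\mu/\varepsilon=h$. Assumption 2 therefore holds for $b\ge2$.

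*Indistinguishability.* The *record through stage $r$* consists of $Y$, the procedure's private randomness, and the outputs of stages $1,\dots,r$. Let $\delta_{i,r}$ be the total variation distance between its laws under $P_{i,r+1}$ and $P_{i,r+2}$.

Put $K=(60R)^2$, $T_1=K\Gamma\varepsilon$, and $T_r=K\Gamma/n_r$ for $r\ge2$. Call an $r$-cell *heavy* if it receives more than $T_r$ evaluations during stages $1,\dots,r$. Let $H_{i,r}$ be the event that the $r$-cell of item $i$ is heavy. This event is determined by the record through stage $r-1$.

Given $Y$ and the other depths, $P_{i,r+1}$ and $P_{i,r+2}$ differ by a single shift, of size at most $2w_r$, on the $r$-cell of item $i$. Absorb that shift into the mean of the cell's normal variable, whose standard deviation is $\sigma=\sigma_{\max(r,2)}$. List the values of this variable in the order in which seeds first require them. The list is i.i.d. under either law.

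Couple the first $\lfloor T_r\rfloor$ entries of the two lists optimally, and use identical values for all other randomness. The records through stage $r$ agree unless the coupling fails or $H_{i,r}$ occurs in the first run. Therefore
$$\delta_{i,r}\le P_{i,r+1}(H_{i,r})+w_r\sqrt{T_r}/\sigma.\tag{7}$$
By (1), the square of the last term is at most
$$4R^2K\Gamma\varepsilon^3n_2^{3-2\lambda}\le4R^2Kc_0\qquad(r=1),$$
$$4R^2K\Gamma\varepsilon^2n_{r+1}^2/n_r^{2\lambda}\le8R^2Kc_0\qquad(r\ge2).$$
Choose $c_0$ so that the last term of (7) is always at most $1/(20R)$.

The first-stage list is independent of $Y$. Item $i$ therefore receives at most $\Gamma\mu$ first-stage evaluations in expectation, and $P_{i,2}(H_{i,1})\le1/K$.

For $2\le r\le R$, the definition of $\delta_{i,r-1}$ gives
$$P_{i,r+1}(H_{i,r})\le P_{i,r}(H_{i,r})+\delta_{i,r-1}.\tag{8}$$
To bound the first term on the right, let all depths follow the prior. Then $P_{i,r}$ is the conditional law given that item $i$ has depth $r$.

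There are at most $n_r/K$ heavy $r$-cells. The number of depth-$r$ items in one $r$-cell is binomial with mean at most one, so its second moment is at most two. By the Cauchy–Schwarz inequality, the expected number of depth-$r$ items in heavy $r$-cells is at most $\sqrt{2n_r}\sqrt{n_r/K}$. The expected total number of depth-$r$ items is at least $n_r/2$. Taking the ratio,
$$\frac1{n_2}\sum_iP_{i,r}(H_{i,r})\le\frac3{\sqrt K}=\frac1{20R}.$$

Averaging (7) and (8) over $i$ and iterating gives $n_2^{-1}\sum_i\delta_{i,R}\le0.1$. This bounds the distance between the two output laws. Finally,
$$q_+-q_-=\mu\ge\frac{\sqrt{c_0}}{400R^2}\,\Gamma^{-\rho}.\qquad\square$$

The proof allows the procedure to learn the entire covariance after its first stage. What the procedure cannot learn in time is which cell will matter next.

**Corollary 2.** *Under the hypotheses of Theorem 2, and for every $\beta$, a procedure that never uses a seed twice obeys the lower bound with $\rho=(2^R-1)/(2^{R+1}-1)$.*

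*Proof.* This is the value of $\rho$ at $\beta=0$. In the construction for $\beta=0$, replace the noise on every item by the single variable $W(\omega)/(2\sqrt R)$. The new noise has rank one, so Assumption 3 holds for every $\beta$. A procedure that never reuses a seed has the same output law as before. □

## 5 EXAMPLES

Table 1 lists the exponents. Its first column is also the limit for procedures without CRN.

Table 1: Minimax width exponent $\rho$ under Assumptions 1–3.

| Stages | $\beta=0$ | $\beta=1/4$ | $\beta=1/3$ | $\beta\ge1/2$ |
|---|---|---|---|---|
| 1 | 1/3 | 1/3 | 1/3 | 1/3 |
| 2 | 3/7 | 6/13 | 9/19 | 1/2 |
| 3 | 7/15 | 26/53 | 57/115 | 1/2 |

For two stages and $\beta\le1/2$, the procedure generates $\Gamma^{6/(7-2\beta)}$ scenarios, up to logarithmic factors. Its first-stage sample sizes vary geometrically across scenarios. Together with Theorem 2, this identifies a choice of sample sizes with the optimal exponent for the two-stage problem raised by Zhu et al. (2025).

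Suppose $z\in[0,1]^d$ and $\|\xi(z)-\xi(z')\|_{L^2}\le C\|z-z'\|^\gamma$. The span of the noises on a regular grid shows that Assumption 3 holds with $\beta=\gamma/d$.

Subspaces can also be added across instruments. Consider a fixed portfolio in which each instrument's noise is Lipschitz in $L^2$ as a function of at most two of the $d$ factors. Then Assumption 3 holds with $\beta=1/2$, whatever $d$ is, with $\kappa$ depending on the portfolio. Under Assumptions 1 and 2, two stages give width $\Gamma^{-1/2}$ up to logarithmic factors. Theorem 2 concerns the full admissible class, and we do not claim it for these subclasses.

## 6 CONCLUSIONS

We have determined the minimax width exponent of black-box VaR confidence intervals for every fixed number of stages, under an exponential moment bound, linear growth at the quantile, and polynomial decay of the noise widths. CRN do not improve the one-stage exponent, but they improve the exponent of every multi-stage procedure class when $\beta>0$. Two stages reach the Monte Carlo exponent exactly when $\beta\ge1/2$. Below that threshold, no fixed number of stages does.

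The upper and lower bounds differ by a power of $\log\Gamma$ that we have not optimized, and we make no claim about performance at practical budgets. Assumption 1 excludes lognormal tails. The hard distributions have atoms away from the quantile, so additional smoothness of $F$ may permit better exponents.
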